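# The optimal order of accuracy of a bootstrap distribution function computed from $N$ values of the characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic bootstrapping computes the distribution function of a linear mixture of resampled observations from finitely many values of the empirical characteristic function. For the ordinary bootstrap of the mean, it is shown that the best worst-case uniform error attainable from $N$ exact values at preassigned frequencies has order $N^{-3/2}$, for every sample size $n\ge 2N+3$. The lower bound holds for any such frequencies and any processing of the values. The upper bound holds for the equidistant frequencies of Pitschel's algorithm. Its constant is absolute, and no bound on the concentration of the distribution is assumed. The upper bound extends to mixtures of $m\le n$ terms whose sum of squared weights is comparable to $n$ times the largest squared weight. Both bounds also hold for $N$ ordinary moments. The results concern the information contained in exact values, and no fast or numerically stable reconstruction is claimed.

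**AMS Subject Classification:** 62G09, 60E10, 44A60

## 1 Introduction

The bootstrap distribution of a linear statistic is determined by the sample, so it can be computed without resampling. The algorithm of [Pit19a, Pit19b] evaluates the empirical characteristic function at $N$ equidistant frequencies for each weight, multiplies the factors, and sums a truncated Fourier series. Theorem 4 of [Pit19b] bounds the error at continuity points by a multiple of $(M_2/N)^{1/2}$. Here $M_2$ measures the concentration of the unknown distribution. That text expresses the wish for a resolution independent of the sample size $n$, and it asks how much the convergence can be improved.

The present text determines how much can be gained by making the best possible use of the computed values. For the bootstrap of the mean, the error can be reduced to $O(N^{-3/2})$ simultaneously for all samples of all sizes (Theorem 2). When $n\ge2N+3$, no preassigned choice of frequencies permits a better order (Theorem 1). The truncated series itself needs $N$ of order at least $\sqrt n$ to be accurate at all (Remark 1).

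The closest earlier results concern moment matching. If a distribution is compared with all distributions sharing its first $N$ moments, the Chebyshev–Markov–Stieltjes inequalities apply [Akh65, LB00]. For the normal law they leave an uncertainty of order $N^{-1/2}$. For weighted sums of random signs, [DGJSV10] shows that $N$-wise independence fixes the distribution function up to $O(N^{-1/2}\log N)$.

If both distributions are sums of independent variables, the answer depends on the family. For sums of indicators with means in $[0,1/2]$ the distance is exponentially small in $N$ [DP15]. Sums of three-valued variables, on the other hand, can share arbitrarily many moments and have disjoint supports [DKS15]. Deterministic bootstrap algorithms that work with the whole sample are given in [BS20], and they are not subject to the present lower bound.

The exponent $3/2$ is that of the Erdős–Moser problem: a sum of $k$ distinct numbers with random signs has atoms of mass $O(k^{-3/2})$ [SS65, Hal77]. The main new step here is a concentration bound of the same order for $k$ points on which no suitably normalized polynomial of degree less than $k$ is small. Such points need not be separated, and they may cluster on several scales.

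Section 2 fixes the notation, and section 3 states the concentration bound. Section 4 contains the theorems and their proofs. The concentration bound is proven in the appendix.

## 2 Setting and definitions

For a real sample $X=(X_1,\dots,X_n)$, with repetitions allowed, let
$$\phi_X(t)=\frac1n\sum_{i=1}^n e^{-2\pi \mathrm i tX_i}.$$
Let $X^{[1]},\dots,X^{[m]}$ be independent draws from the empirical distribution of $X$. Throughout, the real weights $a_j$ satisfy
$$m\le n,\qquad \max_j|a_j|=1,\qquad \gamma:=\frac1n\sum_{j=1}^m a_j^2. \tag{1}$$
The mixture $Z_X=\sum_j a_jX^{[j]}$ has distribution function $F_X$ and Fourier transform $G_X(t)=\prod_j\phi_X(a_jt)$. The *ordinary bootstrap* is the case $m=n$, $a_1=\dots=a_n=1$, in which $\gamma=1$.

The algorithm of [Pit19b] uses a period $T>(\max X-\min X)\sum_j|a_j|$. It computes the factors $\phi_X(a_jk/T)$ for $0\le k<N$. Up to conjugation these include the values $\phi_X(k/T)$, and for the ordinary bootstrap there are no others.

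The letters $c,C$ denote positive absolute constants, which may change from line to line. Esseen's smoothing and concentration inequalities [Pet75, Chapters V and III] are used in the following combined form. For distribution functions $F_1,F_2$ whose laws have Fourier transforms $G_1,G_2$, and for every $\tau>0$,
$$\|F_1-F_2\|_\infty\le C\int_0^\tau\frac{|G_1(t)-G_2(t)|}{t}\,dt+\frac C\tau\int_0^\tau|G_1(t)|\,dt. \tag{2}$$

**Remark 1:** For the ordinary bootstrap, $\operatorname{Var}Z_X\le T^2/(4n)$. Some interval of length $2T/\sqrt n$ therefore has mass at least $3/4$. The truncated series $\tilde F$ of [Pit19b] has Lipschitz constant at most $2N/T$. Hence $\|\tilde F-F_X\|_\infty\ge 3/8-2N/\sqrt n$ for every sample.

## 3 Towards the upper bound: Near-periods of a sample

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. For a finite multiset $E\subset\mathbb R$ put
$$|t|_E=\min_{\theta\in\mathbb R}\Big(\sum_{x\in E}\|tx-\theta\|^2\Big)^{1/2}.$$
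This function of $t$ is continuous, even and subadditive. It increases with $E$ and is unchanged when $E$ is translated. Moreover,
$$\frac1{4|E|}\sum_{x,x'\in E}\|t(x-x')\|^2\le|t|_E^2\le\frac1{|E|}\sum_{x,x'\in E}\|t(x-x')\|^2, \tag{3}$$
$$|E|-2\pi^2|t|_E^2\le\Big|\sum_{x\in E}e^{2\pi\mathrm itx}\Big|\le|E|-8|t|_E^2. \tag{4}$$
The left side of (3) follows from the triangle inequality, and the right side by averaging over $\theta=tx'$. Inequality (4) follows from $8\|x\|^2\le1-\cos2\pi x\le2\pi^2\|x\|^2$.

For $b\ge1$, the set of *near-periods* is $B_E(b)=\{t:|t|_E\le b\}$. For $w\ge0$ and $\tau>0$, its density is measured by
$$\beta_E(b;w,\tau)=\sup_{J}\frac{\operatorname{Leb}\big(J\cap(B_E(b)+[-w,w])\big)}{\operatorname{Leb}J},\qquad \beta_E(b;\tau)=\beta_E(b;0,\tau),$$
where $J$ runs over bounded intervals of length at least $\tau$. The density increases with $b$ and $w$, and it decreases with $\tau$ and $E$. Enlarging $J$ shows that
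$$\beta_E(b;\tau)\le K\beta_E(b;K\tau)\qquad(K\ge1). \tag{5}$$

Let $h>0$, and let $\Lambda\subset\mathbb R$ be a nonempty $h$-separated set, meaning that distinct points have distance at least $h$. Put
$$d(x)=|\sin x|,\qquad y(x)=\tfrac12\min\{1,\operatorname{dist}(x,\Lambda)/h\}.$$
Consider a set $E=\{x_1,\dots,x_k\}\subset[-1,1]$ whose values $d_i=d(x_i)$ satisfy $h\le d_1<\dots<d_k$. It is called *critical* if there is no real polynomial $\omega$ with
$$\deg\omega<k,\qquad\omega(0)=1,\qquad|\omega(d(x)^2)|\le y(x)\quad\text{for all }x\in E. \tag{6}$$

**Lemma 1:** There are absolute constants $C,p>0$ such that, for all $h$ and $\Lambda$, every critical set $E$ of $k$ points satisfies
$$\beta_E(b;1/h)\le Cb^pk^{-3/2}\qquad(b\ge1).$$

The proof is given in the appendix.

## 4 Matching bounds at finite $N$

**Theorem 1:** Consider the ordinary bootstrap with $N\ge1$ and $n\ge2N+3$. For any real $\nu_1,\dots,\nu_N$ there are samples $X,Y$ of size $n$, both with minimum $0$ and maximum $1$, such that $\phi_X(\nu_k)=\phi_Y(\nu_k)$ for all $k$ and
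$$\|F_X-F_Y\|_\infty\ge\tfrac1{2000}N^{-3/2}.$$

**Theorem 2:** Let $N\ge1$, and let the weights satisfy (1). Let $X,Y$ be samples of size $n$ in a common interval of length less than $T/\sum_j|a_j|$. If $\phi_X(k/T)=\phi_Y(k/T)$ for $0\le k<N$, then
$$\|F_X-F_Y\|_\infty\le C\gamma^{-C}N^{-3/2}.$$

To interpret the theorems for the ordinary bootstrap, consider a rule that is told $n$, $\min X$ and $\max X$. It then chooses $N$ frequencies and receives the values of $\phi_X$ there. By Theorem 1 its worst-case error is at least $N^{-3/2}/4000$ when $n\ge2N+3$. By Theorem 2, the rule that uses the frequencies $k/T$ and returns $F_Y$ for any consistent sample $Y$ has error at most $CN^{-3/2}$.

### 4.1 The lower bound

*Proof of Theorem 1:* After taking absolute values, dropping zeros and repetitions, and adding further frequencies, the $\nu_k$ may be assumed positive and distinct. Choose $0<\eta<1/(2N)$ with $\eta\nu_k<1/2$ for all $k$. Let $X$ consist of the points $0$ and $1$, the points $x_l=\frac12+l\eta$ for $|l|\le N$, and $n-2N-3$ further copies of $\frac12$.

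Consider the map
$$\mathbb R^{2N+1}\ni v\longmapsto\Big(\sum_{|l|\le N}e^{-2\pi\mathrm i\nu_k(x_l+v_l)}\Big)_{k\le N}\in\mathbb R^{2N}.$$
After complexification, the rows of its derivative at $0$ are nonzero multiples of $(e^{\pm2\pi\mathrm i\nu_k\eta l})_l$. By the Vandermonde determinant the rank is $2N$. There are thus arbitrarily small $v\ne0$ with the same image as $0$. Obtain $Y$ from $X$ by replacing each $x_l$ with $x_l+v_l$. Take $v$ so small that $Y\subset[0,1]$ and that $n\max_l|v_l|$ is less than every gap between distinct values of $Z_X$.

Couple the two resamples by drawing the same indices. With probability $(1-2/n)^n>0.07$, neither $0$ nor $1$ is drawn. Condition on this event. Then $Z_X=n/2+\eta S$, where $S$ is integer-valued and
$$\mathbb ES^2=\frac n{n-2}\sum_{|l|\le N}l^2\le\tfrac{10}3N^3.$$
So $|S|>5N^{3/2}$ has conditional probability at most $2/15$.

The difference $Z_Y-Z_X$ is a sum of $n$ independent displacements, each chosen uniformly from a list of $n-2$ numbers that are not all zero. If the list is constant, the sum is nonzero. Otherwise fix two entries with different values. With probability at least $1-e^{-2}$, some draw selects one of them. Given all other draws, at most one of the two equally likely choices at the first such draw makes the sum vanish. In either case $Z_Y\ne Z_X$ has conditional probability at least $(1-e^{-2})/2>0.43$.

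Unconditionally, there is therefore probability at least $0.02$ that $Z_Y\ne Z_X$ and that $Z_X$ takes one of at most $11N^{3/2}$ specified values. One of these values $z$ satisfies
$$\mathbb P(Z_X=z,\ Z_Y\ne z)\ge\tfrac1{550}N^{-3/2}.$$
By the choice of $v$, $Z_Y=z$ implies $Z_X=z$. The jumps of $F_X$ and $F_Y$ at $z$ hence differ by at least this amount, and $\|F_X-F_Y\|_\infty$ is at least half of it. ∎

Since $F_X$ and $F_Y$ are step functions, the discrepancy persists on an open interval. Excluding points of discontinuity does not remove it.

**Remark 2:** Some dependence on $\gamma$ is necessary in Theorem 2. Take $m$ unit weights, so that $\gamma=m/n$. In the sample above, move the $n-2N-3$ extra copies of $\frac12$ by a common small amount. By the rank computation, moving the $x_l$ restores the $N$ values. With probability at least $1-\gamma(2N+3)$ only extra copies are drawn. Hence $\|F_X-F_Y\|_\infty\ge1-2\gamma(2N+3)$.

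### 4.2 Extrapolating the characteristic function

Assume the hypotheses of Theorem 2. Scale and translate so that $T=\pi$ and the common interval is centred at $0$. The two samples then have equal sums for every $\pi$-periodic trigonometric polynomial of degree less than $N$.

If $n<N$, Newton's identities for the numbers $e^{2\mathrm iX_i}$ show that the samples coincide up to order. If $N$ is at most a fixed multiple of $\gamma^{-2}$, the theorem is trivial. So assume $n\ge N\ge C_0\gamma^{-2}$, where $C_0\ge1000$ is a large absolute constant. Since $\sum_j|a_j|\ge\gamma n$, both samples have Euclidean norm at most $\pi/(2\gamma\sqrt n)\le1/20$. In particular
$$|X_i|,|Y_i|\le\tfrac1{20},\qquad|t|_X\le|t|.$$

With $p$ from Lemma 1, define
$$q(\tau)=\sup_{b\ge1}b^{-p}\beta_X(b;\tau).$$
Then $q\le1$ and $q(1)=1$. The function $q$ is nonincreasing, and by (5) it is continuous. The next lemma shows that $\phi_Y$ stays close to $\phi_X$ as long as near-periods remain frequent.

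**Lemma 2:** There is an absolute constant $A$ with the following property. If $L\ge1$ is an integer, $\tau\ge1$ and $q(\tau)\ge A(L/N)^{3/2}$, then
$$n|\phi_X(t)-\phi_Y(t)|\le C4^{-L}\frac{|t|}\tau\big(1+|t|_X^2\big)\qquad(|t|\le\tau). \tag{7}$$

*Proof:* First fix $1\le t\le\tau$. Put
$$H=1/t,\qquad h=1/(8\tau)\le H/8,\qquad k=\lfloor N/(7L)\rfloor.$$
As $q\le1$, a large $A$ ensures $k\ge\max\{2,N/(14L)\}$. Let $\theta$ attain the minimum defining $|t|_X$. Put $\Lambda=(\theta+\mathbb Z)/t$ and $\Delta_i=\operatorname{dist}(X_i,\Lambda)$, so that
$$\sum_i\Delta_i^2=H^2|t|_X^2. \tag{8}$$

*Step 1: Two polynomials.* Fix $|s|\le\frac12$, and write $u(x)=\sin^2(x-s)$ and $u_i=u(X_i)$. Call the index $i$ *far* if $u_i\ge h^2$, and *near* otherwise. There is a real polynomial $\omega$ of degree less than $k$ with
$$\omega(0)=1,\qquad|\omega(h^2)|\le\tfrac12,\qquad|\omega(u_i)|\le\tfrac12\min\{1,\Delta_i/h\}\quad(i\text{ far}). \tag{9}$$

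To see this, impose (6), with $\Lambda-s$ in place of $\Lambda$, at the far points $X_i-s$ and at the extra point $\arcsin h$. These are convex conditions on $k-1$ coefficients. If they are inconsistent, Helly's theorem gives an inconsistent subset $E$ of at most $k$ points. It must have $k$ distinct values of $d$, since otherwise $\omega$ could vanish at all the corresponding arguments. So $E$ is critical.

The extra point adds at most $\frac14$ to $|\cdot|^2_E$, whence $B_X(b)\subset B_E(2b)$. Lemma 1 and (5) now give $q(\tau)\le8q(1/h)\le Ck^{-3/2}$. This is a contradiction for large $A$, which proves (9).

Factor $\omega(u)=\prod_l(1-\kappa_lu)$, and replace each $\kappa_l$ by the point of $[0,h^{-2}]$ nearest to $\operatorname{Re}\kappa_l$. This does not increase $|\omega(u)|$ for $u\ge h^2$, so (9) is preserved. Put $\kappa=\sum_l\kappa_l$. Then
$$\omega(u)\ge1+\kappa|u|\quad(u\le0),\qquad\max\{0,1-\kappa u\}\le\omega(u)\le1\quad(0\le u\le h^2).$$
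In particular $\kappa\ge1/(2h^2)$. The polynomial $\chi(u)=(1-\omega(u))/(\kappa u)$ therefore satisfies
$$\chi\ge1\text{ on }(-\infty,0],\qquad0\le\chi\le1\text{ on }[0,h^2],\qquad|\chi(u_i)|\le\frac{6h^2}{h^2+u_i}\text{ for all }i. \tag{10}$$

*Step 2: Use of the common values.* Let
$$S(z)=\sum_i\big(\cot(z-X_i)-\cot(z-Y_i)\big).$$
Let $\Omega$ be the square of a real polynomial, with $\deg\Omega<N$. As a function of $x$, the expression $(\Omega(u(z))-\Omega(u(x)))\cot(z-x)$ is a $\pi$-periodic trigonometric polynomial of degree less than $N$. So is the nonnegative function $\Omega(u(x))$. Both have equal sums over $X$ and $Y$, and therefore
$$|S(z)|\le2\max_{|x|\le1/20}|\cot(z-x)|\cdot\frac{\sum_i\Omega(u_i)}{|\Omega(u(z))|}. \tag{11}$$
This is a periodic form of the Weyl circle estimate in the moment problem [Akh65]. It will be applied on the boundary of the rectangle $\mathcal R=[-\frac12,\frac12]+\mathrm i[-H,H]$, always with $s=\operatorname{Re}z$.

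*Step 3: Horizontal sides.* Here $u(z)=-\sinh^2H\le-H^2$, and the maximum in (11) is at most $\coth H\le2/H$. Let $\ell$ be a point of $\Lambda$ nearest to $s$, and take
$$\Omega(u)=\big(\omega(u)^L\chi(u)^2(u-u(\ell))\big)^2.$$
Its degree is at most $6Lk<N$. The following bound holds for every $i$:
$$\big|\omega(u_i)^L\chi(u_i)(u_i-u(\ell))\big|\le6H^2\Delta_i/h. \tag{12}$$
For far $i$, it follows from (9), (10) and $|u_i-u(\ell)|\le u_i+H^2\le(H/h)^2(h^2+u_i)$.

For near $i$, one has $|X_i-s|\le2h\le H/4$. Then $|X_i-\ell|\le3H/4$, while every other point of $\Lambda$ has distance at least $H/4$ from $X_i$. Thus $|X_i-\ell|\le3\Delta_i$, and (12) follows from
$$|u_i-u(\ell)|=|\sin(X_i-\ell)\sin(X_i+\ell-2s)|\le3\Delta_iH.$$

At $z$ one has $\omega(u(z))\ge H^2/(2h^2)\ge32$, $\chi(u(z))\ge1$ and $|u(z)-u(\ell)|\ge H^2$. Combining this with (8) and (10)–(12) yields
$$\int_{-1/2}^{1/2}|S(s\pm\mathrm iH)|\,ds\le\frac CH\Big(\frac{2h^2}{H^2}\Big)^{2L}\sum_i\frac{\Delta_i^2}{h^2}\int_{\mathbb R}\frac{h^4\,ds}{(h^2+(X_i-s)^2)^2}\le C4^{-L}\frac hH|t|_X^2.$$

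*Step 4: Vertical sides.* Here $s=\pm\frac12$ and $u(z)\le0$, and the maximum in (11) is at most $C$. All indices are far, with $u_i\ge1/6$. The choice $\Omega=(\omega^L\chi)^2$ gives
$$|S(z)|\le C4^{-L}h^2\sum_i\Delta_i^2\le C4^{-L}\frac hH|t|_X^2.$$

Altogether,
$$\int_{\partial\mathcal R}|S(z)|\,|dz|\le C4^{-L}\frac t\tau|t|_X^2.$$
By the residue theorem, for every real $t'$,
$$n\big(\phi_X(t')-\phi_Y(t')\big)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal R}\big(e^{-2\pi\mathrm it'z}-1\big)S(z)\,dz.$$
Taking $t'=t$ proves (7) on $[1,\tau]$. For $0\le t'\le1$, use the rectangle belonging to $t=1$, on which $|e^{-2\pi\mathrm it'z}-1|\le Ct'$. Negative frequencies follow by conjugation. ∎

### 4.3 The upper bound

*Proof of Theorem 2:* Put $\Psi(t)=n^{-1}\sum_j|a_jt|_X^2$. By (4), $|G_X|\le e^{-\Psi}$.

Since $m\le n$, the set $\mathcal J=\{j:a_j^2\ge\gamma/2\}$ has at least $\gamma n/2$ elements. By convexity, $e^{-\Psi(t)}$ is at most the average of $\exp(-\gamma|a_jt|_X^2/2)$ over $j\in\mathcal J$. A change of variable gives
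$$\frac1\tau\int_0^\tau e^{-\Psi(t)}dt\le\sqrt{2/\gamma}\,\sum_{b=1}^\infty e^{-\gamma(b-1)^2/2}\beta_X(b;\tau)\le C\gamma^{-C}q(\tau). \tag{13}$$

Choose an absolute integer $L_0\ge1$ for which the factor $C4^{-L_0}$ in (7) is at most $1$. Let $L_1$ be the largest integer with $A(L_1/N)^{3/2}\le1$. If $C_0$ is large enough, then $L_1\ge L_0$. Define
$$\tau_L=\sup\{\tau\ge1:q(\tau)\ge A(L/N)^{3/2}\}\quad(L_0\le L\le L_1),\qquad\tau_{L_1+1}=0.$$
If $\tau_{L_0}=\infty$, letting $\tau\to\infty$ in (7) gives $\phi_X=\phi_Y$, and the proof is finished. Otherwise the $\tau_L$ are finite and nonincreasing, and $q(\tau_L)=A(L/N)^{3/2}$ for $L_0\le L\le L_1$.

For $|t|\le\tau_{L_0}$, inequalities (4) and (7) bound both $|\phi_X(t)|$ and $|\phi_Y(t)|$ by $\exp((1-7|t|_X^2)/n)$. This bound is at least $e^{-7/4}$, so omitting one such factor from a product costs only a constant. Telescoping the products $G_X$ and $G_Y$ therefore gives, for $0\le t\le\tau_L$,
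$$|G_X(t)-G_Y(t)|\le C4^{-L}\frac t{\tau_L}(1+\Psi(t))e^{-7\Psi(t)}\le C4^{-L}\frac t{\tau_L}e^{-\Psi(t)}.$$
Apply (2) with $\tau=\tau_{L_0}$, and split its first integral into the intervals $(\tau_{L+1},\tau_L]$. By (13),
$$\|F_X-F_Y\|_\infty\le C\gamma^{-C}\Big(q(\tau_{L_0})+\sum_{L=L_0}^{L_1}4^{-L}q(\tau_L)\Big)\le C\gamma^{-C}N^{-3/2}.\qquad∎$$

### 4.4 Ordinary moments

**Theorem 3:** Let $N\ge1$, and let the weights satisfy (1). If two real samples of size $n$ have the same first $N$ moments, then
$$\|F_X-F_Y\|_\infty\le C\gamma^{-C}N^{-3/2}.$$
For the ordinary bootstrap with $n\ge2N+3$, some such pair has distance at least $N^{-3/2}/2000$.

*Proof:* For the lower bound, repeat the proof of Theorem 1 with the map $v\mapsto(\sum_l(x_l+v_l)^k)_{1\le k\le N}$. Its derivative at $0$ has rank $N$.

For the upper bound, one may assume $M=\lfloor N/4\rfloor\ge1$. Suppose first that $Y$ has at most $2M$ distinct values. The square of the monic polynomial with these roots has sum zero over $X$, so $X$ takes only these values. Lagrange interpolation then shows that the multiplicities agree.

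Otherwise consider
$$p_{l,\varepsilon}(x)=\big(\varepsilon^{-1}\sin\varepsilon x\big)^l(\cos\varepsilon x)^{2M-l},\qquad1\le l\le2M.$$
Together with $1$, these functions span the trigonometric polynomials of degree at most $M$ and period $\pi/\varepsilon$. They extend smoothly to $p_{l,0}(x)=x^l$. Apply the implicit function theorem to $2M$ distinct entries of $Y$. It gives samples $Y_\varepsilon\to Y$ that have the same sums of all $p_{l,\varepsilon}$ as $X$.

For small $\varepsilon>0$, Theorem 2 applies to $X$ and $Y_\varepsilon$, with $T=\pi/\varepsilon$ and with $M+1$ in place of $N$. Its bound passes to the limit at the continuity points of $F_Y$, and then to all points by right continuity. ∎

## 5 Conclusion

For the ordinary bootstrap with $n\ge2N+3$, the optimal worst-case error from $N$ exact values of the empirical characteristic function at preassigned frequencies has order $N^{-3/2}$. The frequencies of [Pit19b] attain this order. Accuracy $\varepsilon$ is thus possible with $O(\varepsilon^{-2/3})$ values, whatever the sample and its size.

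The upper bound uses the factors $\phi_X(k/T)$, and not only their products. The proof gives no efficient reconstruction and does not treat rounded values. The exact dependence on $\gamma$, and the possible gain from choosing each frequency after seeing the earlier values, are left open.

## A Density of the near-periods of a critical set

### A.1 Overview and two tools

This appendix proves Lemma 1. The notation $U\lesssim V$ means $U\le Cb^CV$. Lemma 3 multiplies densities across scales, and Lemma 4 bounds the density at one scale. Lemma 5 finds a subset of a critical set to which Lemma 4 applies. A recursion of bounded depth then completes the proof.

**Lemma 3:** If $0\le w\le\tau_1\le\tau$ and $\tau_1>0$, then
$$\beta_E(b;w,\tau)\le C\,\beta_E(b;w,\tau_1)\,\beta_E(b;\tau_1,\tau).$$

*Proof:* Cut an interval $J$ of length at least $\tau$ into pieces with lengths in $[\tau_1,2\tau_1]$. If a piece meets $B_E(b)+[-w,w]$, its $2\tau_1$-neighbourhood contains an interval of length $2\tau_1$ lying in $B_E(b)+[-\tau_1,\tau_1]$. These neighbourhoods have bounded overlap and lie in an interval of length $5\operatorname{Leb}J$. So there are at most $C\beta_E(b;\tau_1,\tau)\operatorname{Leb}(J)/\tau_1$ such pieces. Each contributes measure at most $2\tau_1\beta_E(b;w,\tau_1)$. ∎

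The next lemma is the level-set argument of Halász [Hal77], in the form needed here.

**Lemma 4:** Let $E$ have $k$ points.

(a) If $|t|_E\ge K>0$ for some $t\in[0,\tau]$, then $\beta_E(b;\tau)\le20b/K$.

(b) There is an absolute $c_0\in(0,1)$ with the following property. Suppose $1\le I\le c_0k$ and at most $Ik$ ordered pairs in $E$, diagonal included, have distance less than $1/\tau$. Then $\beta_E(b;\tau)\lesssim Ik^{-3/2}$.

*Proof:* Put $U=B_E(2b)\cap[0,\tau]$. The part of $B_E(b)$ in a closed interval of length $\tau$ is mapped into $U$ by subtracting its least element. Hence $\beta_E(b;\tau)\le2\operatorname{Leb}(U)/\tau$.

Under the hypothesis of (a), choose $t_l\in[0,\tau]$ with $|t_l|_E=5lb$ for the integers $0\le l\le K/(5b)$. By subadditivity the sets $t_l+U$ are disjoint and lie in $B_E(K+2b)$. Therefore
$$\beta_E(b;\tau)\le\frac{10b}{K\tau}\operatorname{Leb}\big(B_E(K+2b)\cap[0,2\tau]\big), \tag{14}$$
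which proves (a).

For (b), use the kernel $\sin^2(\pi t/4\tau)/(\pi t/4\tau)^2$. It is bounded below on $[0,2\tau]$ and has Fourier transform $4\tau(1-4\tau|x|)_+$. Consequently
$$\int_0^{2\tau}\Big|\sum_{x\in E}e^{2\pi\mathrm itx}\Big|^2dt\le C\tau Ik.$$
By (4), the sum has modulus at least $k/2$ on $B_E(\sqrt k/7)$. So
$$\operatorname{Leb}\big(B_E(\sqrt k/7)\cap[0,2\tau]\big)\le C\tau I/k,$$
which is less than $\tau$ if $c_0$ is small. In particular the hypothesis of (a) holds with $K=\sqrt k/14$. If $2b\le K$, inequality (14) proves (b). Otherwise $\beta_E(b;\tau)\le1\le(28b)^3k^{-3/2}$. ∎

### A.2 Analysis of a test polynomial

Let $E=\{x_1,\dots,x_k\}$ be critical. Each initial segment $E_I=\{x_1,\dots,x_I\}$ is then critical too. Indeed, a polynomial satisfying (6) for $E_I$, multiplied by $\prod_{i>I}(1-u/d_i^2)$, would satisfy (6) for $E$.

On $[-1,1]$ one has $|x|\le2d(x)$ and $|d(x)-d(x')|\le|x-x'|$. For points of equal sign, also $|x-x'|\le2|d(x)-d(x')|$.

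Call a pair $(I,\rho)$ *admissible* if $I\in\{1,\dots,k\}$, $\rho\ge h$, and either $I=1$ or $d_I\le\rho$.

**Lemma 5:** There are absolute constants $\epsilon_0,\rho_0\in(0,1)$ and $D_0$ such that every critical set $E$ of $k$ points, with $R=d_k$, has the following properties.

(a) $k\le600R/h$.

(b) Let $h\le\lambda\le R$ and $D=\lfloor k\lambda/(50R)\rfloor\ge D_0$. Suppose that at most $\epsilon_0D$ of the $d_i$ are at most $\lambda/2$. Then there is $W\subset E$, with diameter at most $2\lambda$ and $|W|\ge D/2$, for which one of the following holds:

- (i) At least half of the ordered pairs in $W$ have distance at least $\rho_0\lambda$.
- (ii) For some admissible $(I,\rho)$ with $I\le D$ and $\rho\le\lambda$, one has $\beta_W(b;1/\rho)\lesssim ID^{-3/2}$ for all $b\ge1$.

*Proof:* Both parts use one construction. Let $h/4\le\lambda\le R$, and let $D$ be an integer with $1\le D\le k\lambda/(50R)$. Put $v(x)=d(x)/\lambda$ and $r=\lceil R/\lambda\rceil$. Divide $E$ into the cells
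$$E^j=\{x\in E:j-\tfrac12<v(x)\le j+\tfrac12\},\qquad0\le j\le r.$$
Assume for the moment that

$(*)$ $|E^0|\le D$, and no $E^j$ with $j\ge1$ contains an $h$-separated set of at least $D/2$ points of equal sign.

*Choice of zeros.* For each $j\ge1$, a multiset $\mathcal Z_j\subset[j-\frac12,j+\frac12]$ of size $5D$ is formed as follows.

First, by $(*)$ a maximal $h$-separated subset of $E^j$ has fewer than $D$ points. So at most $4D$ points $\ell\in\Lambda$ have distance less than $h$ from $E^j$. For each of them include $v(x_\ell)$, where $x_\ell\in E^j$ is nearest to $\ell$. If $x\in E^j$ and $\operatorname{dist}(x,\Lambda)=|x-\ell|<h$, then
$$|v(x)-v(x_\ell)|\le2|x-\ell|/\lambda\le16y(x).$$

Second, include a Fekete set $\mathcal F_j$. This is a subset of $v(E^j)$ of size $\min\{D,|E^j|\}$ whose product of mutual distances is maximal.

Finally, fill up with copies of $j$. Since all distances within $[j-\frac12,j+\frac12]$ are at most $1$,
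$$\prod_{\zeta\in\mathcal Z_j}|v(x)-\zeta|\le16y(x)\prod_{\zeta\in\mathcal F_j}|v(x)-\zeta|\qquad(x\in E^j). \tag{15}$$

*The polynomial.* Define
$$P(v)=\prod_{x'\in E^0}\Big(1-\frac{v^2}{v(x')^2}\Big)\cdot\Big(1-\frac{v^2}{r^2}\Big)^{10Dr}\prod_{j=1}^r\prod_{\zeta\in\mathcal Z_j}\Big(1-\frac{v^2}{\zeta^2}\Big)\Big(1-\frac{v^2}{(2j-\zeta)^2}\Big).$$
Then $P(0)=1$, and the degree of $P$ in $v^2$ is at most $21Dr\le42DR/\lambda<k$.

For $\zeta=j+\delta$ and $v\ge0$, the pair of factors belonging to $\zeta$ has modulus
$$\frac{|(v-j)^2-\delta^2|\,((v+j)^2-\delta^2)}{(j^2-\delta^2)^2}\le\Big(1-\frac{v^2}{j^2}\Big)^2\Big(1-\frac1{4j^2}\Big)^{-2}\frac{|(v-j)^2-\delta^2|}{(v-j)^2},$$
read by continuity at $v=j$. The last fraction is at most $1$ if $|v-j|\ge\frac12$. It is at most $|v-\zeta|/(v-j)^2$ if $|v-j|\le\frac12$.

Wallis' formula gives $\prod_{j\ge1}(1-1/(4j^2))=2/\pi$. For $0<v\le r<j$, Bernoulli's inequality gives $1-v^2/j^2\ge(1-v^2/r^2)^{r^2/j^2}$. Since $\sum_{j>r}r^2/j^2\le r$, the sine product yields
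$$\Big(1-\frac{v^2}{r^2}\Big)^r\prod_{j=1}^r\Big|1-\frac{v^2}{j^2}\Big|\le\frac{|\sin\pi v|}{\pi v}\le\frac{\|v\|}v.$$
Combining these bounds with (15), for $x\in E^j$ with $j\ge1$ and $v=v(x)$,
$$|P(v)|\le16y(x)\Big(\frac\pi{2v}\Big)^{10D}\prod_{x'\in E^0}\frac{v^2}{v(x')^2}\prod_{\zeta\in\mathcal F_j}|v-\zeta|. \tag{16}$$
For $x\in E^0$ one has $P(v(x))=0$.

*Proof of (a).* Suppose $k>600R/h$, and take $\lambda=h/4$ and $D=3$. All $v(x)$ are at least $4$, and points of equal sign in one cell have distance at most $h/2$. So $(*)$ holds, and (16) gives $|P(v(x))|\le16(\pi/8)^{30}y(x)\le y(x)$ on $E$. This contradicts criticality.

*Proof of (b).* Put $\epsilon_0=c_0/10$ and $\rho_0=e^{-240}$, and let $D_0$ be large. If $(*)$ fails, let $W$ be the separated set that violates it. Lemma 4(b) gives (ii) with $(I,\rho)=(1,h)$.

Now assume $(*)$. By criticality some $x\in E$ has $|P(v(x))|>y(x)$. It lies in a cell $E^j$ with $j\ge1$. By (16), $y(x)>0$ and $v=v(x)\notin\mathcal F_j$, so $|\mathcal F_j|=D$. Since $v>\frac12$ and $|E^0|\le D$, inequality (16) gives
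$$\prod_{\zeta\in\mathcal F_j}|v-\zeta|\ge e^{-15D}\prod_{x'\in E^0}v(x')^2.$$
Exchanging any $\zeta\in\mathcal F_j$ for $v$ cannot increase the Fekete product. Hence
$$\prod_{\zeta'\in\mathcal F_j\setminus\{\zeta\}}|\zeta-\zeta'|\ge\prod_{\zeta'\in\mathcal F_j\setminus\{\zeta\}}|v-\zeta'|\ge e^{-15D}\prod_{x'\in E^0}v(x')^2. \tag{17}$$

Among the $D$ points of $E^j$ corresponding to $\mathcal F_j$, let $W$ consist of those of a most frequent sign. Then $|W|\ge D/2$ and $\operatorname{diam}W\le2\lambda$. Put
$$M(\rho)=\frac1{|W|}\#\{(x,x')\in W^2:0<|d(x)-d(x')|\le\rho\},\qquad\mu(\rho)=\#\{x\in E^0:d(x)\le\rho\}.$$
Take negative logarithms in (17), discard the nonnegative terms from points outside $W$, and average over $W$. The result is
$$\int_0^\lambda M(\rho)\frac{d\rho}\rho\le15D+2\int_0^\lambda\mu(\rho)\frac{d\rho}\rho.$$

If the left side is at most $30D$, then $M(\rho_0\lambda)\le D/8\le|W|/4$. This gives (i), since $|W|\ge4$.

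Otherwise the left side is less than $4\int_0^\lambda\mu(\rho)\,d\rho/\rho$. So $M(\rho)<4\mu(\rho)$ for some $\rho\le\lambda$. With $I=\mu(\rho)$ one has $1\le I\le\epsilon_0D$ and $h\le d_I\le\rho$. At most $5I|W|$ ordered pairs in $W$ have distance less than $\rho$, and $5I\le c_0|W|$. Lemma 4(b) gives (ii). ∎

### A.3 Proof of Lemma 1

For fixed $b$, let $\Gamma_k$ be the supremum of $\beta_E(b;1/d_k,1/h)$ over all $h$, all $\Lambda$ and all critical sets $E$ of $k$ points. Then $\Gamma_k\le1$ and $\Gamma_1=1$. Since initial segments are critical, every admissible pair satisfies
$$\beta_E(b;1/\rho,1/h)\le\Gamma_I. \tag{18}$$

*Step 1: Every critical set of $k$ points has an admissible pair with $\rho\le d_k$ such that, for all $b\ge1$,*
$$\beta_E(b;1/\rho)\lesssim Ik^{-3/2}. \tag{19}$$

For $k$ below an absolute constant, take $(I,\rho)=(1,h)$. Otherwise put $k'=\lfloor k/2\rfloor$, $\lambda=d_{k'}$ and $D=\lfloor k'/50\rfloor$, and consider Lemma 5(b) for $E_{k'}$. If its hypothesis holds and (ii) occurs, then (19) follows.

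In the remaining cases, at least $ck^2$ ordered pairs in $E$ have distance at least $c\lambda$. In case (i) this is immediate. If the hypothesis fails, pair the more than $\epsilon_0D$ points having $d\le\lambda/2$ with the at least $k/2$ points having $d\ge\lambda$.

By (3), the mean of $|t|_E^2$ over $[0,1/\lambda]$ is then at least $ck$. Lemma 4(a) gives $\beta_E(b;1/\lambda)\lesssim k^{-1/2}$, which is (19) for the pair $(k',\lambda)$.

*Step 2: The numbers $\Gamma_k$ satisfy*
$$\Gamma_k\lesssim\frac1k\max_{I\le k}\sqrt I\,\Gamma_I. \tag{20}$$

Let $E$ be critical with $k$ points, and let $R=d_k$. Put
$$t_1=\inf\{t\ge1/R:|t|_E\le2b\},\qquad\tau_1=\min\{t_1,1/h\}.$$
The number $t_1$ plays the role of the least common denominator in [RV08]. Two points of $B_E(b)$ differ either by less than $1/R$ or by at least $t_1$. Since $1/R\le\tau_1\le t_1$, this implies
$$\beta_E(b;1/R,1/h)\le\beta_E(b;1/R,\tau_1)\le\frac C{R\tau_1}. \tag{21}$$

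If $t_1>1/(4h)$, the right side is at most $C/k$ by Lemma 5(a), which suffices for (20). Otherwise $\tau_1=t_1$. Put
$$\lambda=\frac1{4t_1}\in[h,R],\qquad D=\Big\lfloor\frac{k\lambda}{50R}\Big\rfloor.$$
The right side of (21) is at most $C(D+1)/k$. It therefore remains to treat $D>C_1b^2$, where $C_1\ge D_0$ is a large absolute constant.

Let $V\subset E$ have diameter at most $2\lambda$, so that $t_1|x-x'|\le\frac12$ on $V$. By (3), for $|t|\le t_1$,
$$|t|_V^2\le\frac1{|V|}\sum_{x,x'\in V}t_1^2(x-x')^2\le4|t_1|_V^2\le16b^2. \tag{22}$$
Consequently
$$B_E(b)+[-t_1,t_1]\subset B_V(5b). \tag{23}$$

Such a set $V$ can be chosen with
$$\beta_V(5b;1/\rho)\lesssim ID^{-3/2} \tag{24}$$
for an admissible pair satisfying $I\le D$ and $\rho\le\lambda$. If more than $\epsilon_0D$ points have $d\le\lambda/2$, apply Step 1 to $V=E_{\lceil\epsilon_0D\rceil}$. Otherwise take $V=W$ from Lemma 5(b). Alternative (i) would make the averaged sum in (22) at least $\rho_0^2D/64$, which is impossible for large $C_1$. So (ii) holds and gives (24).

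Now $1/R\le t_1\le1/\rho\le1/h$. Two applications of Lemma 3, followed by (21), (23), (24) and (18), give
$$\begin{aligned}\beta_E(b;1/R,1/h)&\le C\,\beta_E(b;1/R,t_1)\,\beta_E(b;t_1,1/\rho)\,\beta_E(b;1/\rho,1/h)\\&\lesssim\frac Dk\cdot\frac I{D^{3/2}}\cdot\Gamma_I\le\frac{\sqrt I\,\Gamma_I}k.\end{aligned}$$
This proves (20).

*Step 3: Iteration.* Inserting $\Gamma_I\le1$ in (20) gives $\Gamma_k\lesssim k^{-1/2}$ for all $k$. Inserting this bound in turn gives $\Gamma_k\lesssim k^{-1}$. Finally, for the pair from Step 1, Lemma 3 and (18) yield
$$\beta_E(b;1/h)\le C\,\beta_E(b;1/\rho)\,\beta_E(b;1/\rho,1/h)\lesssim Ik^{-3/2}\,\Gamma_I\lesssim k^{-3/2}.\qquad∎$$
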